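# How Many Rollouts Does Discrete Adjoint Matching Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Adjoint Matching (DAM; So et al., 2026) fine-tunes a masked diffusion model by restarting $K$ rollouts from a partially unmasked state and reweighting them. Its estimator is known to be consistent as $K\to\infty$. We study fixed $K$, with exact fitting in each round. For every $K\ge2$, DAM converges to the exact optimum from any positive initialization. However, a base model arbitrarily close to the optimum can lose almost all of its accuracy in one round, and not regain it for a number of rounds exponential in the sequence length. We determine when this can happen. Let $\rho$ be the coverage of the base model, $N$ the length, $R$ the reward range, and $D=\min\{N,\log(R+2)\}$. If $K\to\infty$ with $D=e^{(2\gamma+o(1))K}$, the worst-case total variation error tends to $\min\{1,\frac{1-\rho}{\rho}(e^\gamma-1)\}$. This holds both after one round and for the best of any $\exp(e^{o(K)})$ rounds. A plain length penalty already causes collapse below accuracy $(1+o(1))(\log K)/K$. Adding a constant to DAM's normalizer makes the one-round error bound independent of $N$ and $R$.

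## 1 Introduction

Fine-tuning a generative model against a terminal loss $g$ is commonly posed as

$$\min_Q\ \mathbb E_{p^Q}[g(X_N)]+D_{\rm KL}(p^Q\,\|\,p^{\rm base}),\qquad\text{with solution}\quad p^\star\propto p^{\rm base}e^{-g(X_N)}. \tag{1}$$

Here $Q$ is a transition kernel that reveals one of $N$ tokens per step, and $p^Q$ is the law of its trajectory.

DAM (So et al., 2026) carries Adjoint Matching (Domingo-Enrich et al., 2025) over to this setting. At a training state it draws $K$ completions from the current model and estimates the *discrete adjoint* by self-normalized importance sampling. It then fits only the next jump. So et al. prove consistency as $K\to\infty$, and use $K=12$ on reasoning tasks.

A trained model therefore strings together $N$ decisions, each learned from its own finite set of rollouts. Nothing in the consistency result says how the $N$ biases interact. This leads to our question:

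> *What does DAM learn with a fixed number of rollouts, and how large must that number be?*

The closest available tool is the analysis of soft best-of-$n$ sampling by Verdun et al. (2025). Applied at each state and summed, it asks for $K\gtrsim N/\rho$, where $\rho$ is roughly the accuracy of the base model. We show that the true dependence on $N$ is logarithmic, and we find its constant. The error that accumulates comes from states where all $K$ rollouts fail. Self-normalization then gives full weight to the best failure, and many such choices can steer the model away from every correct answer.

Our contributions are as follows.

- **Global convergence.** For every $K\ge2$, the optimum is the unique fixed point of DAM and attracts every positive initialization (Theorem 2.2).
- **A sharp error law.** One round with $K=O(\rho^{-1}\log(2D/\rho))$ reaches any fixed error (Theorem 3.1). With too few rollouts, DAM can collapse for exponentially many rounds (Theorem 3.2). For fixed $\rho$ and large $K$, the two bounds meet exactly (Theorem 3.3).
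- **A repair.** A one-term change to the estimator gives one-round error at most $6/\sqrt{\rho K}$ and keeps global convergence (Proposition 3.4).
- **A natural example.** Under a length penalty, the accuracy follows a closed-form recursion with an unstable critical point (Proposition 4.1).

## 2 Discrete Adjoint Matching with $K$ Rollouts

We first identify the map that DAM iterates, and then its limit. Proofs are in Appendix B.

### 2.1 The Matching Objective as Resampling

In the masked setting of So et al., fine-tuning leaves the jump times unchanged, so only the sequence of visited states matters. We model it as a chain $X_0=x_0,X_1,\dots,X_N$ on finite layers, with base kernel $P$ and all states reachable. A *kernel* $Q$ is always positive on exactly the same transitions as $P$.

Shift $g$ so that $\min g=0$, and set

$$R=\max g,\qquad w=e^{-g},\qquad h(x)=\mathbb E_P[w(X_N)\mid x],\qquad Q^\star(y|x)=P(y|x)\frac{h(y)}{h(x)}.$$

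Then $p^\star=p^{Q^\star}$. The problem has *coverage* $\rho\in(0,1)$ if $h(x_0)\ge\rho$, or equivalently $p^\star\le p^{\rm base}/\rho$. When correct answers have $g=0$ and wrong ones have large $g$, $h(x_0)$ is essentially the base accuracy.

Total variation (TV) is measured on trajectories. Our lower bounds are witnessed by sets of final sequences, so all results also hold for final sequences.

At a state $x$, DAM draws paths $\omega_1,\dots,\omega_K$ from the current kernel $Q$. Let $Y_k$ be the first step of $\omega_k$, and let $W_k=w\,p^{\rm base}(\omega_k)/p^Q(\omega_k)$, with $w$ evaluated at the end of the path. Algorithm 1 of So et al. takes its training jump from one of these same paths, say the first. Its target and loss are

$$\hat a=\frac{Q(Y_1|x)}{P(Y_1|x)}\cdot\frac{KW_1}{\lambda+\sum_kW_k},\qquad \mathcal L=\frac{\mathbb D_{\rm gKL}\big(Q^\theta(Y_1|x),\,P(Y_1|x)\hat a\big)}{Q(Y_1|x)}, \tag{2}$$

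where $\mathbb D_{\rm gKL}(a,b)=a-b+b\log(b/a)$. DAM has $\lambda=0$. We allow $\lambda\ge0$ for use in Section 3.4.

**Lemma 2.1 (One round of DAM).** *The probability vector $Q^\theta(\cdot|x)$ minimizing $\mathbb E\mathcal L$ is*

$$T_\lambda Q(y|x)\ \propto\ \mathbb E\left[\frac{\sum_kW_k\mathbf 1\{Y_k=y\}}{\lambda+\sum_kW_k}\right]. \tag{3}$$

*For $\lambda=0$, the right side is already normalized and is at most $KQ(y|x)$.*

In words, $T_0Q$ selects one rollout with probability proportional to its weight and keeps its first step. A *round* freezes the sampler and fits (3) at every state, so that $Q_{n+1}=T_\lambda Q_n$. Unless stated otherwise, $\lambda=0$ and $Q_0=P$.

It matters that the training path is shared with the normalizer. If it were drawn independently, as in the consistency statement of So et al., the normalized minimizer would be $Q^\star$ itself. The loss weights would then no longer be bounded by $K$. We analyze the algorithm as printed.

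### 2.2 Two Rollouts Suffice in the Limit

**Theorem 2.2 (Global convergence).** *Let $K\ge2$ and $\lambda\ge0$, and let $Q_0$ be any kernel. Suppose every trajectory has probability at least $e^{-\Lambda}$ under both $p^\star$ and $p^{Q_0}$. Put $\Delta=\lceil 8+2\Lambda/\log K\rceil$. Then*

$$\mathrm{TV}(p^{Q_n},p^\star)\le K^{-(n-N\Delta)/2}\qquad\text{for all } n\ge N\Delta.$$

*Moreover, $Q^\star$ is the unique fixed point of $T_\lambda$.*

Finite $K$ thus causes no asymptotic bias. For $Q_0=P$ we may take $\Lambda=R+N\log(1/P_{\min})$, where $P_{\min}$ is the smallest positive transition probability.

It is useful to compare with a method that resamples whole trajectories from $x_0$ and fits the selected trajectory. Lemma A.1(a), with a trajectory treated as one step, bounds its error by $(\rho^{-1}-1)K^{-n}$. That bound involves neither $N$ nor $R$. The effects below are therefore caused by the restarts.

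## 3 Theoretical Analysis

Define the *effective length*

$$D=\min\{N,\ \log(R+2)\}.$$

### 3.1 Error After One Round

**Theorem 3.1 (Upper bound).** *For $K\ge2$, coverage $\rho$, and any $0<\eta\le\rho$,*

$$\mathrm{TV}(p^{Q_1},p^\star)\le\frac{\eta(1-\rho)}{\rho(1-\eta)}+\frac{24}{K\eta}+3e^{-K\eta/8}\log K+\frac{8K\sqrt D}{\eta}\Big(1-\eta+\frac\eta K\Big)^{K-1}. \tag{4}$$

*In particular, for each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that $K\ge C_\epsilon\,\rho^{-1}\log(2D/\rho)$ gives error at most $\epsilon$.*

The first term bounds the probability that an optimal trajectory visits a state with $h<\eta$. The next two are the ordinary bias of self-normalization, which does not accumulate along the trajectory. The last term accounts for groups in which every rollout fails.

Only coverage at the initial state is assumed. The kernel $Q_1$ also describes a decoding method, namely soft best-of-$K$ with full rollouts at every token, so (4) applies to that method too.

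### 3.2 Collapse

**Theorem 3.2 (Lasting collapse).** *Fix $0<\eta<\zeta<1$. There is $C=C(\eta,\zeta)$ with the following property. For all $K\ge2$, $\bar n\ge1$ and $\epsilon\in(0,1)$, there is a left-to-right model on two tokens, with a set $\mathcal S$ of correct answers on which $g=0$, such that*

$$\max\{N,\log(R+2)\}\le CK(1-\zeta)^{-2K}\log(K\bar n/\epsilon),$$

$$p^{\rm base}(\mathcal S)=\eta,\qquad p^\star(\mathcal S)\ge1-\epsilon,\qquad p^{Q_n}(\mathcal S)\le\epsilon\quad\text{for all }1\le n\le\bar n.$$

Taking $\eta=1-\epsilon$ gives a base model within $\epsilon$ of the optimum whose accuracy falls to $\epsilon$ in one round. For fixed $K$, $\eta$ and $\epsilon$, the collapse lasts $2^{\Omega(N)}$ rounds. So no bound polynomial in $N$ can replace Theorem 2.2, even under near-perfect coverage.

In the construction, each token changes the probability of success very slightly. Wrong answers are ranked so that the harmful token is always preferred among failures.

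Left-to-right order is not essential. Reveal a uniformly random position at each step, and let each token record the step at which it was revealed. By symmetry the updates keep the positions uniform, and the dynamics are unchanged. The resulting conditionals do not come from a single joint law, which DAM does not require.

### 3.3 The Exact Worst Case

Let $\mathcal E$ be the supremum of

$$\min_{1\le n\le\bar n}\mathrm{TV}(p^{Q_n},p^\star)$$

over all problems with coverage $\rho$, length at most $N$ and reward range at most $R$.

**Theorem 3.3 (Sharp error law).** *Fix $\rho\in(0,1)$ and let $K\to\infty$. Let $N$, $R$ and $\bar n\ge1$ vary so that $(\log D)/(2K)\to\gamma\in[0,\infty]$ and $\log\log(\bar n+2)=o(K)$. Then*

$$\boxed{\ \mathcal E\ \longrightarrow\ \min\Big\{1,\ \frac{1-\rho}{\rho}\,(e^{\gamma}-1)\Big\}\ } \tag{5}$$

The limit is zero exactly when $K/\log D$ diverges in the sense that $\gamma=0$. It equals one exactly when $e^\gamma\ge1/(1-\rho)$. The threshold for total collapse is therefore

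$$K\sim\frac{\log D}{2\log\frac1{1-\rho}}.$$

The limit does not depend on $\bar n$. In the worst case, even $\exp(e^{o(K)})$ rounds with ideal early stopping do no better than one round.

### 3.4 A Stabilized Adjoint

Setting $\lambda=1$ in (2) adds the largest possible value of $w$ to the normalizer. A group of poor rollouts then receives little total weight. The loss weights remain bounded by $K$, and Theorem 2.2 still applies.

**Proposition 3.4 (Stabilized DAM).** *For $K\ge2$ and coverage $\rho$, the kernel $Q_1=T_1P$ satisfies $\mathrm{TV}(p^{Q_1},p^\star)\le6/\sqrt{\rho K}$, for every $N$ and $R$.*

## 4 Example: A Length Penalty

The problems in Theorem 3.2 use a very large reward range. A milder reward is enough when the base accuracy is low.

Suppose that at each of $N$ steps the base model gives up with probability $\ell/N$. Giving up at step $i$ is a wrong answer with loss $ci$. Completing all $N$ steps is the correct answer, with loss $0$. The base accuracy tends to $e^{-\ell}$ as $N\to\infty$, and the accuracy of $p^\star$ tends to $1$ as $c\to\infty$. Define

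$$F(\ell)=K\int_0^\ell(1-e^{-v})^{K-1}dv=K\Big(\ell-\sum_{j=1}^{K-1}\frac{(1-e^{-\ell})^j}{j}\Big).$$

**Proposition 4.1 (Critical accuracy).** *Fix $K\ge2$, $\ell>0$ and $n$. As $N,c\to\infty$ at any relative rate, the accuracy of $Q_n$ tends to $\exp(-F^{\circ n}(\ell))$.*

*The map $F$ has a unique positive fixed point $\ell_K$. As $n$ grows, the limiting accuracy decreases to $0$ if $e^{-\ell}<\rho_K:=e^{-\ell_K}$, and increases to $1$ if $e^{-\ell}>\rho_K$. Finally, $\rho_K\sim(\log K)/K$ as $K\to\infty$.*

For $K=12$, evaluating $F$ gives $0.08<\rho_{12}<0.10$. A base accuracy of $5\%$ becomes $0.38\%$ after one round, and about $3\times10^{-14}$ after two. Best-of-12 sampling from the same base model is correct $46\%$ of the time.

## 5 Related Works

**Resampling and distillation.** The selection rule in (3) is sampling importance resampling (Rubin, 1988). Refitting a proposal to its output is the wake update of reweighted wake-sleep (Bornschein and Bengio, 2015; Le et al., 2019). Sessa et al. (2024) and Yang et al. (2024) iterate best-of-$n$ distillation on whole responses.

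The Jensen step in Lemma A.1 is Lemma 1 of Verdun et al. (2025). Their Theorem 1 bounds the KL error of one selection by $\log(1+\mathrm{CV}(w)^2/K)$, where CV is the coefficient of variation. At a state $x$ we have $\mathrm{CV}(w)^2\le1/h(x)$, so the chain rule gives $D_{\rm KL}(p^\star\|p^{Q_1})\le N/(\rho K)$. Bu et al. (2026) use a similar bound, linear in the horizon, for token ordering. For a fixed TV error, Theorem 3.1 replaces the factor $N$ in the required $K$ by $\log(2D/\rho)$.

**Stepwise errors and collapse.** Rohatgi et al. (2025) and Golowich et al. (2026) study sampling guided by an imperfect value function. There, a per-step bias $\epsilon$ can produce error of order $\epsilon\sqrt N$. The same square-root accumulation explains the factor $2$ in our threshold, but our bias is generated by the estimator itself.

Collapse caused by ranking the failures in all-wrong groups has been reported for group-normalized policy gradients (Lee et al., 2026; Yu, 2026). Che et al. (2026) analyze a related collapse to abstention. Li et al. (2023) prove exponential convergence times for softmax policy gradient.

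**Fine-tuning discrete diffusion models.** Guo et al. (2026) construct a different discrete adjoint from a group structure. Chen et al. (2026) and Chemaou et al. (2026) anneal the reward tilt, and bound the error in terms of fitting errors. We know of no earlier analysis of DAM's iteration at fixed $K$.

## 6 Conclusion and Limitations

Two rollouts make DAM exact in the limit. Avoiding collapse along the way takes a number of rollouts logarithmic in the effective length, with the constant given by (5).

Our results assume exact fitting of the expected loss. They do not cover gradient noise or parameter sharing, and we report no experiments on trained models. Theorem 3.1 and Proposition 3.4 control the first iterate, not every later one. The problems attaining (5) have an exponentially large reward range. We do not know whether, for fixed $K$ and $R$, the number of rounds needed is bounded independently of $N$.

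## A Additional Derivation

### A.1 Bounds on one update

**Lemma A.1.** *Let $U(\omega)=p^\star(\omega)/p^Q(\omega)$ for paths $\omega$ starting at $x$. For every $\lambda\ge0$:*

*(a)* $\;Q^\star(y|x)/T_\lambda Q(y|x)\le1+(\max U-1)/K$.

*(b)* $\;T_\lambda Q(y|x)\ge\min\{Q(y|x),\ \min_\omega p^\star(\omega)\}$.

*Proof.* Put $\lambda'=\lambda/h(x)$ and $K'=K+\lambda'$. The variables $U_k=W_k/h(x)$ have mean one. Write $\omega\ni y$ when the first step of $\omega$ is $y$. The expectation in (3) equals

$$K\sum_{\omega\ni y}p^\star(\omega)\,\mathbb E\frac1{\lambda'+U(\omega)+\sum_{k\ge2}U_k}.$$

Its sum over $y$ is $\mathbb E[\sum_k U_k/(\lambda'+\sum_k U_k)]$, which is at most $K/K'$ by concavity. Jensen's inequality therefore gives

$$T_\lambda Q(y|x)\ge\sum_{\omega\ni y}\frac{K'p^\star(\omega)}{U(\omega)+K'-1}. \tag{6}$$

Part (a) follows because $\max U\ge1$ and $K'\ge K$.

For (b), write $p^Q(\omega)=q\,p^Q(\omega|y)$ with $q=Q(y|x)$. Each term of (6) is at least

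$$p^Q(\omega|y)\,\frac{K'p^\star(\omega)q}{p^\star(\omega)+(K'-1)q}.$$

The fraction is a weighted harmonic mean of $q$ and $p^\star(\omega)$, so it is at least their minimum. Sum over $\omega$. ∎

### A.2 From stepwise errors to total variation

Let $\mathcal F_i$ be the history up to step $i$, and write $\mathbb E^\star$ for expectation under $p^\star$. On $\mathcal F_i$, the density of $p^\star$ with respect to $p^{\rm base}$ is $h(X_i)/h(x_0)$.

Fix $0<\eta\le\rho$. Let $\sigma$ be the first $i\le N$ with $h(X_i)<\eta$, or $\infty$ if there is none. For a random sequence $\delta=(\delta_i)$, set $\|\delta\|^2=\mathbb E^\star\sum_i\delta_i^2$.

**Lemma A.2.** *Suppose $\delta$ is adapted and $1+\delta_i=(Q/Q^\star)(X_i|X_{i-1})$ on $\{\sigma=\infty\}$. Then*

$$\mathrm{TV}(p^Q,p^\star)\le\frac{\eta(1-\rho)}{\rho(1-\eta)}+3\|\delta\|+\mathbb E^\star\sum_i\big|\mathbb E^\star[\delta_i\mid\mathcal F_{i-1}]\big|.$$

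*Proof.* The process $1-h(X_i)$ is a nonnegative martingale under $p^{\rm base}$, so $p^{\rm base}(\sigma<\infty)\le(1-\rho)/(1-\eta)$. The density at time $\sigma$ is at most $\eta/\rho$. Hence $p^\star(\sigma<\infty)$ is at most the first term.

For real numbers $\delta_i\ge-1$,

$$\Big(1-\prod_i(1+\delta_i)\Big)_+\le\Big|\sum_i\delta_i\Big|+2\Big(\sum_i\delta_i^2\Big)^{1/2}.$$

This is trivial if $\sum\delta_i^2\ge1/4$. Otherwise it follows from $\log(1+\delta)\ge\delta-\delta^2$ for $|\delta|\le1/2$.

Apply this on $\{\sigma=\infty\}$ in the identity $\mathrm{TV}=\mathbb E^\star(1-p^Q/p^\star)_+$. Then split $\sum\delta_i$ into its predictable part and a martingale, whose $L^2$ norm is at most $\|\delta\|$. ∎

### A.3 An integral formula for the first round

Define

$$L_x(t)=\mathbb E_P[e^{-tw}\mid x],\qquad m_x(t)=\mathbb E_P[we^{-tw}\mid x],\qquad M_t(x)=\frac{m_x(t)}{h(x)}=\mathbb E^\star[e^{-tw}\mid x].$$

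When $Q=P$, the weight of a rollout is just $w$. The identity $1/a=\int_0^\infty e^{-ta}dt$ turns (3) into

$$T_\lambda P(y|x)\propto P(y|x)\int_0^\infty Ke^{-\lambda t}L_x(t)^{K-1}m_y(t)\,dt, \tag{7}$$

with equality when $\lambda=0$.

Put $u=1-e^{-t}$. Convexity in $w\in[0,1]$ gives $L_x(t)\le1-h(x)u$. Using $ze^{-z/2}\le2/e$ and $K-1\ge K/2$, we obtain

$$(K-1)h(x)L_x(t)^{K-1}\le\frac{2}{eu}\,e^{-K\eta u/4}\qquad\text{whenever }h(x)\ge\eta. \tag{8}$$

For each $t$, the process $M_t(X_i)$ is a $p^\star$-martingale with values in $[1-u,1]$. Hence

$$\big\|\big(M_t(X_i)-M_t(X_{i-1})\big)_i\big\|\le u/2. \tag{9}$$

## B Proofs

### B.1 Proof of Lemma 2.1

Up to terms independent of $\theta$,

$$\mathcal L=\frac{Q^\theta(Y_1|x)}{Q(Y_1|x)}-\frac{KW_1}{\lambda+\sum_kW_k}\log Q^\theta(Y_1|x).$$

The first term has expectation one. By exchangeability, the coefficient of $-\log Q^\theta(y|x)$ in $\mathbb E\mathcal L$ is the expectation in (3). Gibbs' inequality gives the minimizer.

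For $\lambda=0$, the ratios in (3) sum to one over $y$. Each is at most $\sum_k\mathbf 1\{Y_k=y\}$, whose mean is $KQ(y|x)$. ∎

### B.2 Proof of Theorem 2.2

Let $1+b_i^{(n)}$ be the maximum of $p^\star/p^{Q_n}$ over paths that start with $i$ steps remaining. Then $b_i^{(n)}\ge0$ and $b_0^{(n)}=0$.

By Lemma A.1(b), every transition probability of every $Q_n$ is at least $e^{-\Lambda}$. Separating the first step of a path, and using Lemma A.1(a) for the second inequality, gives

$$1+b_i^{(n)}\le e^\Lambda\big(1+b_{i-1}^{(n)}\big),\qquad b_i^{(n+1)}\le b_{i-1}^{(n+1)}+\big(1+b_{i-1}^{(n+1)}\big)\frac{b_i^{(n)}}K.$$

We prove by induction on $i$ that

$$b_i^{(n)}\le K^{-(n-i\Delta)/2}\qquad\text{for }n\ge(i-1)\Delta+7.$$

The case $i=0$ is trivial. For $i\ge1$ and $n$ in this range, the hypothesis for $i-1$ gives $b_{i-1}^{(n)}\le2^{-7/2}<0.1$.

At $n=(i-1)\Delta+7$, the first inequality gives $b_i^{(n)}\le1.1e^\Lambda\le K^{(\Delta-7)/2}$, as required. Suppose the bound holds at $n$, and put $z=K^{-(n+1-i\Delta)/2}$. The second inequality gives

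$$b_i^{(n+1)}\le\big(K^{-\Delta/2}+1.1K^{-1/2}\big)z\le(1/16+0.78)z\le z.$$

Since $\mathrm{TV}(p^{Q_n},p^\star)\le b_N^{(n)}$, the stated rate follows.

Lemma A.1(a) shows that $Q^\star$ is fixed. Starting the iteration at any fixed point shows that it equals $Q^\star$. ∎

### B.3 Proof of Theorem 3.1

**Splitting the error.** Split (7) at $t=\log K$, and define

$$\alpha(x,y)=\int_0^{\log K}Kh(x)L_x^{K-1}\big(M_t(y)-M_t(x)\big)dt,$$

$$\phi(x,y)=\int_{\log K}^\infty KL_x^{K-1}m_y\,dt,\qquad \bar\phi(x)=\sum_yP(y|x)\phi(x,y)=\int_{\log K}^\infty KL_x^{K-1}m_x\,dt.$$

Since $\int_0^\infty KL_x^{K-1}m_x\,dt=1$, we have

$$\frac{Q_1(y|x)}{Q^\star(y|x)}-1=\alpha(x,y)+\xi(x,y),\qquad \xi(x,y)=\frac{h(x)}{h(y)}\phi(x,y)-\bar\phi(x).$$

Both $\alpha$ and $\xi$ have mean zero under $Q^\star(\cdot|x)$. We apply Lemma A.2 to $\delta_i=\alpha_i+\xi_i$, where

$$\alpha_i=\alpha(X_{i-1},X_i)\mathbf 1\{\sigma\ge i\},\qquad \xi_i=\xi(X_{i-1},X_i)\mathbf 1\{\sigma>i\}.$$

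**The term $\alpha$.** The $\alpha_i$ are martingale differences. Minkowski's integral inequality, (8), (9) and $K\le2(K-1)$ give

$$\|\alpha\|\le\int_0^{1-1/K}\frac{e^{-K\eta u/4}}{1-u}\,du\le\frac8{K\eta}+e^{-K\eta/8}\log K.$$

The last step splits the integral at $u=1/2$.

**The drift of $\xi$.** Put $\kappa=K(1-\eta+\eta/K)^{K-1}$. If $h(x)\ge\eta$ and $t\ge\log K$, then $KL_x(t)^{K-1}\le\kappa$. Each $m_y$ is a probability density in $t$, so

$$0\le\phi,\bar\phi\le\kappa,\qquad|\phi(x,y)-\bar\phi(x)|\le\kappa\,\mathrm{TV}(m_y,m_x).$$

If also $h(y)<\eta$, then

$$Q^\star(y|x)\,|\xi(x,y)|=P(y|x)\Big|\phi-\frac{h(y)}{h(x)}\bar\phi\Big|\le\kappa P(y|x).$$

Because $\xi$ has mean zero, it follows that $|\mathbb E^\star[\xi_i\mid\mathcal F_{i-1}]|\le\kappa\,p^{\rm base}(\sigma=i\mid\mathcal F_{i-1})$. Changing measure and summing over $i$ bounds the drift term of Lemma A.2 by $\kappa/\rho$.

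**The size of $\xi$.** We have $h(y)\xi=h(x)(\phi-\bar\phi)-\bar\phi\,(h(y)-h(x))$. Changing measure on $\mathcal F_i$, and using $h(X_i)\ge\eta$ on $\{\sigma>i\}$, gives

$$\|\xi\|^2\le\frac{2\kappa^2}{\rho\eta}\,\mathbb E_P\sum_i\Big[\mathrm{TV}(m_{X_i},m_{X_{i-1}})^2+\big(h(X_i)-h(X_{i-1})\big)^2\Big].$$

The increments of $h$ contribute at most $1/4$ to the expectation. The TV terms contribute at most $N$, and we now bound them in terms of $R$ as well.

Given the trajectory, let $\tau$ be exponential with rate $w(X_N)$. Under $p^{\rm base}$, its conditional density given $\mathcal F_i$ is $m_{X_i}$. By Pinsker's inequality and the chain rule, the TV terms contribute at most $I/2$, where $I$ is the mutual information between $X_N$ and $\tau$.

Let $\mu$ be the uniform mixture of the exponential laws with rates $e^{-k}$, for $0\le k\le\lceil R\rceil$. Every $w\in[e^{-R},1]$ lies in some interval $[e^{-k},e^{1-k}]$, so $we^{-tw}\le e(R+2)\mu(t)$. Therefore

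$$I\le\mathbb E_P\,D_{\rm KL}(m_{X_N}\|\mu)\le1+\log(R+2).$$

The expectation is thus at most $2D$, and $\|\xi\|\le2\kappa\sqrt D/\eta$.

**Conclusion.** Since $D\ge\log2$, we have $\kappa/\rho\le2\kappa\sqrt D/\eta$. Lemma A.2 now gives (4).

For the final claim take $\eta=\epsilon\rho/4$. The first term of (4) is at most $\epsilon/4$. With $z=K\eta$, the others sum to at most

$$24/z+3e^{-z/8}\log(z/\eta)+8z\sqrt D\,\eta^{-2}e^{-z/4}.$$

This is below $3\epsilon/4$ once $z$ is a large enough multiple of $\log(2D/\rho)$, depending only on $\epsilon$. ∎

### B.4 Proof of Theorem 3.2

**Parameters.** Set

$$\beta=\frac{(1-\zeta)^K}8,\qquad B=\log\frac{4K}\beta,\qquad q_n=\frac23\Big(\frac34\Big)^{2^{n-1}}.$$

Then $q_1=1/2$, $q_2=3/8$ and $q_{n+1}=\frac32q_n^2$. Let $n_0$ be the least integer with $K^{\bar n}q_{n_0}\le3/8$. Let $s$ be the largest number such that $\eta/s$ is an integer and

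$$\frac1s\ge\frac1\beta\max\Big\{K,\ \frac{n_0B+\log(1/\epsilon)}{\zeta-\eta}\Big\}.$$

Finally, put

$$H=\lceil\zeta/(s\beta)\rceil,\qquad\nu=\beta q_{n_0}^2,\qquad G=\log\frac{K2^H}{s\nu}.$$

**The model.** The tokens $+$ and $-$ drive a walk whose level $j$ starts at $\eta/s$ and moves by $\pm1$. For a state $x$ at time $i$ and level $j$, put

$$d(x)=\zeta/s-j-\beta i.$$

Call $x$ *active* if $j\ge1$ and $d(x)>0$. At active states the base model tosses a fair coin. The walk stops at the first inactive state, which occurs by time $H$.

One more token then declares the answer correct with probability $js$, and forced tokens pad the sequence to length $N=H+1$. At the stopping state, $js\le\zeta+s\le1-s$. Thus every path has base probability at least $2^{-H}s$. By optional stopping, the base accuracy from a state of the walk at level $j$ is $js$. In particular, $p^{\rm base}(\mathcal S)=\eta$.

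Correct sequences have $g=0$. Order the at most $2^H$ wrong sequences lexicographically, with $-$ before $+$, and give the $r$-th one the loss $rG$. For active $x$, every wrong extension of $x+$ then has a loss at least $G$ above that of every extension of $x-$.

**Size.** We have $B=O(K)$ and $2^{n_0}=O(\bar n\log K)$, with constants depending on $\eta$ and $\zeta$. Hence $H=O(\beta^{-2}K\log(K\bar n/\epsilon))$. Also $R\le2^HG$, $G=O(H+2^{n_0})$ and $n_0\le H$, so $\log(R+2)=O(H)$. Finally,

$$p^\star(\mathcal S^c)\le e^{-G}/\eta\le2^{-H}\le\epsilon.$$

**Step 1: the first round biases every active state.** Let $x$ be active. Put $a=js\le\zeta$ and $f=(1-a)^K\ge8\beta$.

In the first round the weights are the values of $w$. Except with probability $Ke^{-G}\le\nu$, the selected rollout is uniform among those of largest weight.

If some rollout is correct, such a uniform choice begins with $+$ with probability $(a+s)/(2a)$. If all are wrong, it begins with $+$ only when all of them do. This has conditional probability at most $2^{-K}\le1/4$.

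Using $1-f\le Ka$, $Ks\le\beta$ and $\nu\le\beta/4$, we get

$$Q_1(+|x)\le(1-f)\frac{a+s}{2a}+\frac f4+\nu\le\frac12-\frac f4+\frac{Ks}2+\nu\le\frac12-\beta. \tag{10}$$

**Step 2: a bound for any round.** For a kernel $Q$, let $\pi(z)$ be its accuracy from the state $z$. For active $x$,

$$T_0Q(+|x)\le KQ(+|x)\,\pi(x+)+Q(+|x)^K+\nu. \tag{11}$$

The first two terms bound the probabilities that some correct rollout begins with $+$, and that all rollouts begin with $+$.

Outside these events, some rollout begins with $-$. Its weight is at least $2^{-H}s\,w_-$, where $w_-$ is the least value of $w$ on extensions of $x-$. Importance weights are unbiased, so the wrong rollouts beginning with $+$ have expected total weight at most $Ke^{-G}w_-$. The ratio of these two bounds is $\nu$, which proves (11).

**Step 3: bias makes success rare.** Let $d_*\ge0$. Suppose that $Q(+|x)\le\min\{q,\frac12-\beta\}$ at all active $x$ with $d(x)>d_*$. We claim that every state $z$ of the walk satisfies

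$$\pi(z)\le e^{-2\beta(d(z)-d_*)}. \tag{12}$$

This is trivial if $d(z)\le d_*$ or if $z$ is at level $0$. Otherwise $z$ is active, and its step $J\in\{\pm1\}$ has mean at most $-2\beta$. The step decreases $d$ by $J+\beta$. Hoeffding's lemma gives

$$\mathbb Ee^{2\beta(J+\beta)}\le e^{-4\beta^2+2\beta^2+2\beta^2}=1,$$

so (12) follows by backward induction.

Now let $x$ be active with $d(x)>d_*+B/\beta$. Let $z_k$ be $x+$ followed by $k$ minus tokens. These states have $d>d_*$, so they remain active until they reach level $0$, where the answer is wrong. Success from $x+$ therefore requires a plus token at some $z_k$.

We have $d(z_k+)\ge d_*+B/\beta-3+k(1-\beta)$. By (12),

$$\pi(x+)\le q\sum_{k\ge0}e^{-2B+6\beta-2\beta(1-\beta)k}\le\frac{qe^{-B}}\beta=\frac q{4K}. \tag{13}$$

Here we used $B\ge6\beta$ and $1-e^{-2\beta(1-\beta)}\ge\beta$, both valid because $\beta\le1/8$.

**Step 4: iteration.** We show that for $1\le n\le n_0$,

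$$Q_n(+|x)\le\min\{q_n,\tfrac12-\beta\}\qquad\text{at all active }x\text{ with }d(x)>(n-1)B/\beta.$$

The case $n=1$ is (10). Suppose it holds for some $n<n_0$. At active states with $d(x)>nB/\beta$, (11) and (13) give

$$Q_{n+1}(+|x)\le\tfrac54q_n^2+\nu\le\tfrac32q_n^2=q_{n+1}\le\tfrac38\le\tfrac12-\beta.$$

For $n_0<n\le\bar n$, use $T_0Q\le KQ$ from Lemma 2.1. At active states with $d(x)>n_0B/\beta$, it gives $Q_n(+|x)\le K^{\bar n}q_{n_0}\le3/8$.

Thus (12) holds with $d_*=n_0B/\beta$ in every round $1\le n\le\bar n$. Since

$$d(x_0)=(\zeta-\eta)/s\ge d_*+\beta^{-1}\log(1/\epsilon),$$

we conclude that $p^{Q_n}(\mathcal S)\le\epsilon$. ∎

### B.5 Proof of Theorem 3.3

**Upper bound.** There is nothing to prove if $1-e^{-\gamma}\ge\rho$. Otherwise fix $\eta\in(1-e^{-\gamma},\rho)$. The last term of (4) is

$$\exp\big(K(\gamma+\log(1-\eta)+o(1))\big)\to0,$$

and the two middle terms also vanish. Letting $\eta\downarrow1-e^{-\gamma}$ gives $\eta/(1-\eta)\to e^\gamma-1$.

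**Lower bound.** Assume $\gamma>0$, and fix $0<\eta<\zeta<\min\{\rho,1-e^{-\gamma}\}$. Take the model of Theorem 3.2 with $\epsilon=1/K$. Its length and its value of $\log(R+2)$ are at most $(1-\zeta)^{-2K}e^{o(K)}$. This is below $D-1$ for large $K$.

Prepend one token. With base probability $\theta=(1-\rho)/(1-\eta)$ it enters this model, and otherwise it leads to a single sequence with $g=0$. Then $\rho\le h(x_0)\le\rho+e^{-G}$, so the new problem is admissible.

Let $\mathcal S$ be the set of correct answers inside the embedded model. Then $p^\star(\mathcal S)=\theta\eta/h(x_0)\to\theta\eta/\rho$. Updates at a state depend only on its descendants, so $p^{Q_n}(\mathcal S)\le1/K$ for all $1\le n\le\bar n$. Therefore

$$\liminf\mathcal E\ge\frac{\eta(1-\rho)}{\rho(1-\eta)}.$$

Let $\eta\uparrow\min\{\rho,1-e^{-\gamma}\}$. ∎

### B.6 Proof of Proposition 3.4

We may assume $\rho K>36$. Put $\eta=3\sqrt{\rho/K}$, so that $\eta\le\rho$ and $(K-1)\eta\ge2$. Normalizing (7) gives

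$$\frac{Q_1(y|x)}{Q^\star(y|x)}-1=\frac{\int_0^\infty e^{-t}L_x^{K-1}\big(M_t(y)-M_t(x)\big)dt}{\int_0^\infty e^{-t}L_x^{K-1}M_t(x)\,dt}.$$

The denominator equals $\mathbb E[1/(1+w_1+\dots+w_K)]$, where $w_1$ comes from an optimal rollout and the others from independent base rollouts. By Jensen's inequality it is at least $1/(2+(K-1)h(x))$. When $h(x)\ge\eta$, this is at least $1/(2(K-1)h(x))$.

Let $\delta_i$ be the displayed ratio at step $i$, multiplied by $\mathbf 1\{\sigma\ge i\}$. These are martingale differences under $p^\star$. Since $e^{-t}dt=du$, (8) and (9) give

$$\|\delta\|\le\frac2e\int_0^1e^{-K\eta u/4}du\le\frac3{K\eta}.$$

Lemma A.2 bounds the error by $\eta/\rho+9/(K\eta)=6/\sqrt{\rho K}$. ∎

### B.7 Proof of Proposition 4.1

Fix $n$, and put $p=\ell/N$. Let $v_i$ be the probability that $Q_n$ gives up at step $i$, and let $\pi_i=\prod_{j\ge i}(1-v_j)$. By Lemma 2.1, $v_i\le K^np=O(1/N)$.

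The updated probability is $v_i'=Kv_i\,\mathbb E[W_1/\sum_kW_k]$, conditionally on the first rollout giving up immediately. That rollout has weight

$$W_1=(p/v_i)e^{-ci}\ge K^{-n}e^{-ci}.$$

There are three cases for the other rollouts.

1. One of them also gives up immediately. This has probability $O(1/N)$ and contributes $O(N^{-2})$ to $v_i'$.
2. None gives up immediately, and one is correct. Its weight is at least $(1-p)^N$, so this contributes at most $Kpe^{-ci}(1-p)^{-N}=o(1/N)$.
3. All give up later. This has probability $(1-v_i-\pi_i)^{K-1}$. Such rollouts have expected total weight at most $Ke^{-c(i+1)}$. Replacing $W_1/\sum_kW_k$ by $1$ on this event therefore changes the expectation by at most $K^{n+1}e^{-c}=o(1)$.

Uniformly in $i$, it follows that

$$v_i'=Kv_i(1-\pi_i)^{K-1}+o(1/N).$$

Put $\ell_i=-\log\pi_i$, with $\ell_{N+1}=0$. Then $\ell_i-\ell_{i+1}=v_i+O(N^{-2})$, and

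$$-\log\prod_i(1-v_i')=\sum_iK(1-e^{-\ell_i})^{K-1}(\ell_i-\ell_{i+1})+o(1).$$

The sum is a Riemann sum for $F(\ell_1)$ with mesh $O(1/N)$. Induction on $n$ proves the first claim.

The function $F$ is increasing and strictly convex, with $F(0)=F'(0)=0$ and $F'(\infty)=K>1$. It therefore has exactly one positive fixed point. Its iterates increase to infinity above that point and decrease to zero below it.

Finally, for $r<1/2$,

$$\frac{(1-r)^K-(1-2r)^K}{2r}\le F(\log\tfrac1r)=\int_r^1\frac{K(1-v)^{K-1}}v\,dv\le\frac{(1-r)^K}r.$$

At $r=a(\log K)/K$ with fixed $a>0$, both bounds equal $K^{1-a+o(1)}$, while $\log(1/r)\sim\log K$. So for large $K$ we have $r<\rho_K$ if $a<1$, and $r>\rho_K$ if $a>1$. ∎
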